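\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newenvironment{proofof}[1]{\begin{proof}[Proof of #1]}{\end{proof}}

\newcommand{\D}{\mathcal{D}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\err}{\mathit{err}}
\newcommand{\cost}{\mathit{cost}}
\newcommand{\gap}{\mathit{gap}}
\newcommand{\sign}{\mathit{sign}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Price of Efficiency in Metric-Fair Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rothblum and Yona [ICML 2018] call a predictor $(\alpha,\gamma)$-metric-fair if, on all but an $\alpha$ fraction of pairs of individuals, its predictions differ by at most their distance plus $\gamma$. Their polynomial-time learners output such a predictor, but compete in accuracy only with predictors that violate the metric on an $\alpha\gamma$ fraction of pairs. We ask how much of this loss is forced by efficiency.

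For guarantees that hold for every efficiently learnable class, we show that the best possible benchmark is $(2+o(1))\alpha\gamma$, where the learner is allowed an excess error $\epsilon\geq\gamma/2$ that tends to zero. A semidefinite programming algorithm attains this benchmark, and improving on it is NP-hard, even for improper learners. This result concerns similarity metrics in the sense of Dwork {\em et al.}, which need not obey the triangle inequality. For metrics that do obey it, we show that accuracy can substitute for slack, and the best benchmark is $\Theta(\alpha(\gamma+\epsilon))$.
\end{abstract}

\section{Introduction}

When a predictor is used to make decisions about people, a regulator may require that it treat similar people similarly. Dwork {\em et al.} \cite{DHPRZ12} formalized this requirement using a task-specific {\em similarity metric} $d$: the predictions for two individuals should differ by no more than their distance. Meeting the requirement costs accuracy. Some of the cost is unavoidable, because the metric may disagree with the labels. There can also be a computational cost, because the most accurate fair predictor may be hard to find.

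Rothblum and Yona \cite{RY18} developed a learning theory for this setting. They call a predictor $h:\X\to[0,1]$ {\em $(\alpha,\gamma)$-metric-fair} on a population $\D$ if
\begin{equation}\label{eq:loss}
\cL_\gamma(h)\triangleq\Pr_{x,z\sim\D}\big[\,|h(x)-h(z)|>d(x,z)+\gamma\,\big]\leq\alpha .
\end{equation}
Given unlimited time, a learner can output an $(\alpha,\gamma)$-fair predictor that competes with essentially all $(\alpha,\gamma)$-fair members of a hypothesis class. Their efficient learners, for linear and logistic predictors, promise less. They bound the total size of the violations (an $\ell_1$ loss) and then apply Markov's inequality, so they compete only with $(\alpha\gamma,0)$-fair predictors. For $\gamma=0.01$, the learner needs a hundred times the violation budget of its competitor. Is this a weakness of the $\ell_1$ relaxation, or is it the price of polynomial time?

\subsection{This Work: The Best Efficient Benchmark}

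\paragraph{Problem setting.} A {\em $(c,\gamma,\epsilon)$-learner} for a class $\cH$ is a polynomial-time algorithm that is given a metric, a budget $\alpha$ and labeled examples. It outputs an $(\alpha,\gamma)$-fair predictor whose error exceeds that of the best $(c\alpha,0)$-fair member of $\cH$ by at most $\epsilon$. All guarantees hold up to an inverse-polynomial tolerance (Definition \ref{def:learner}). The algorithms of \cite{RY18} are $(\gamma,\gamma,0)$-learners.

To isolate the cost of fairness, we consider classes that can be agnostically learned in polynomial time when there is no fairness constraint. Let $c^*(\gamma,\epsilon)$ be the best factor $c$ that can be achieved for every such class. As in \cite[footnote 1]{DHPRZ12}, a similarity metric is only required to be symmetric, non-negative and zero on the diagonal. We call it {\em triangular} if it also obeys the triangle inequality, and write $c^*_\triangle(\gamma,\epsilon)$ for the best factor over triangular metrics.

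\paragraph{A sharp threshold.} Our main result determines $c^*$, including the leading constant.

\begin{theorem}\label{thm:main}
\leavevmode
\begin{enumerate}
\item Let $0<\gamma<1$. Then $c^*(\gamma,\epsilon)\geq\gamma$ for every $\epsilon\geq0$, and
$c^*(\gamma,\epsilon)\geq\frac{2\gamma}{1+2\gamma}$ for every $\epsilon\geq\gamma/2$.
\item Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Then, as $\gamma+\epsilon\to0$,
\[
c^*(\gamma,\epsilon)\leq\big(2+O((\gamma+\epsilon)^{1/3})\big)\,\gamma .
\]
Moreover, for every fixed $\epsilon<1/2$ we have $c^*(\gamma,\epsilon)=O_\epsilon(\gamma)$ and $c^*(0,\epsilon)=0$.
\end{enumerate}
\end{theorem}

Thus a loss of order $\gamma$ is necessary. It remains necessary for every excess error below $1/2$, which is the guarantee achieved by the constant predictor $1/2$. On the other hand, for small $\gamma$ the violation budget used by the $\ell_1$ approach can be nearly halved, at a cost of $\gamma/2$ in error. The new algorithm applies in particular to the two classes treated in \cite{RY18}: the error of a linear predictor is a linear function of its weights, and logistic predictors with a constant Lipschitz bound are agnostically learnable by \cite{SSS11}.

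\paragraph{The triangle inequality.} The algorithms of \cite{RY18} do not use the triangle inequality. It turns out to change the complexity of the problem.

\begin{theorem}\label{thm:triangle}
Let $\gamma,\epsilon\geq0$ satisfy $0<\gamma+2\epsilon<1/3$. Then
\[
\gamma+\epsilon\;\leq\;c^*_\triangle(\gamma,\epsilon)\;\leq\;\frac{6(\gamma+2\epsilon)}{1-3(\gamma+2\epsilon)},
\]
where the second inequality assumes $\mathrm{NP}\not\subseteq\mathrm{BPP}$.
\end{theorem}

For example, let $\gamma=0$ and $\epsilon=0.1$. With a triangular metric, ten times the competitor's violation budget is enough. With a general metric, no constant multiple is enough.

\paragraph{Scope.} The hardness results use the recently proved Unique Games Theorem \cite{OAI26}, conjectured by Khot \cite{Kho02}. They hold for one very simple class, namely all predictors on a domain of polynomial size, with an inverse-polynomial budget $\alpha$. They do not rule out better factors for particular classes. When $\epsilon<\gamma/2$, which includes the exact-accuracy setting of \cite{RY18}, we only locate $c^*$ between $\gamma$ and $(2+o(1))\gamma$.

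\paragraph{Organization.} The rest of this section gives an overview of the proofs and discusses related work. Definitions are in {\bf Section \ref{sec:defs}}. {\bf Section \ref{sec:gen}} reduces learning to optimization over an explicit population. The algorithms are in {\bf Section \ref{sec:alg}} and the hardness results are in {\bf Section \ref{sec:hard}}. Open questions are in {\bf Section \ref{sec:conc}}.

\subsection{Efficient Fair Learning}

Suppose that a convex relaxation gives a predictor $f$, and that $f(x)-f(z)=d(x,z)+t\gamma$ for some pair. If $t>0$, the relaxation pays about $t\gamma$ for this pair, and $f$ violates the pair as soon as $t>1$. This is the source of the factor $\gamma$.

\paragraph{Algorithm overview.} We perturb every prediction within an interval of length $\gamma$. This cannot harm a pair with $t\leq0$, and it might repair a pair with $t<2$. To obtain the factor $2\gamma$, each pair should end up violated with probability at most $t/2$. Independent uniform noise fails, since it gives $1-(2-t)^2/2>t/2$ for $1<t<2$. We instead correlate the noise, using a semidefinite relaxation that describes how each individual's value fluctuates around its mean. Two Fourier coefficients of these fluctuations give two rounding schemes. The first tends to raise the lower individual of a pair relative to the higher one. The second tends to send the two to opposite ends of the interval. A fixed mixture of the schemes achieves the required bound.

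For triangular metrics we use a different method. We lower each prediction to a quantile of the upper bounds imposed on it by other individuals. The triangle inequality makes this quantile a Lipschitz function, so lowering one prediction does not create new violations.

\paragraph{Generalization.} Both methods operate on a finite sample, and their outputs belong to no class of bounded complexity. We show that any such output can be compressed into a predictor that consults a small number of sample points and has almost the same fairness and accuracy. The hypothesis class is accessed only through its agnostic learner.

\subsection{Hardness of Improving the Benchmark}

The hard population is arranged in $K+1$ levels, with negative labels at the bottom and positive labels at the top. An accurate predictor must climb by about $D$ per level, where $D$ is slightly larger than $2\gamma$. Light constraints at distance $0$ join consecutive levels. Heavy constraints prevent a predictor from ever getting more than about $\gamma$ ahead of the rate $D$.

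A hidden predictor has a different value at each individual of a level, spread over nearly all of $[0,1]$. The light constraints match these values by a cyclic shift, so it violates only about a $D$ fraction of them. A predictor that does not encode the hidden solution is nearly constant on each level. To satisfy the light constraints between two levels it must climb by at most $\gamma$. It then falls behind by $D-\gamma$, of which it can recover only $\gamma$. It can afford this at few levels, and so violates almost all light constraints. The ratio between the two cases is about $2\gamma$.

\subsection{Further Related Work}

Jung {\em et al.} \cite{JKNRSW21} give an oracle-efficient algorithm for an $\ell_1$-type pairwise fairness loss, without assuming the triangle inequality. Converting such a guarantee into a bound on the number of violations incurs the same factor $\gamma$ as in \cite{RY18}. Bechavod, Jung and Wu \cite{BJW20} obtain approximately metric-fair predictors from online learners, competing with policies that are fair in every round. Kim, Reingold and Rothblum \cite{KRR18} use agnostic learning to enforce metric-fairness on average over sets of pairs. Hopkins {\em et al.} \cite{HKLM22} give an information-theoretic reduction from agnostic metric-fair learning to realizable learning. The hardness result in \cite{RY18} concerns perfect fairness. We know of no earlier determination of the best efficient benchmark for approximate fairness.

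Our tools have several sources. Solving a constrained problem on simulated labels follows work on multiaccuracy and omniprediction \cite{HKRR18,HLRY23}. Our compression step is a boosting argument in the style of \cite{TTV09}, combined with sample compression \cite{LW86}. Hashing has been used to derandomize fair classifiers, for example in \cite{WCL22}. We use the basic semidefinite relaxation \cite{Rag08}, together with hyperplane rounding and complex vectors as in \cite{GW95,GW04}.

Our reduction builds on the cyclic-shift dictatorship tests of \cite{Sve13,GL16,Lee17}. The closest is Lee's layered test for length-bounded cut, where the length bound $l$ plays a role similar to $1/\gamma$. It gives hardness $\Omega(l)$ for vertex cuts and $\Omega(\sqrt l)$ for undirected edge cuts \cite{Lee17}. We obtain a sharp constant by playing the accuracy requirement against heavy constraints between all pairs of levels.

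\section{Definitions and Learning Objectives}\label{sec:defs}

Individuals come from a domain $\X\subseteq\{0,1\}^n$. A {\em metric} is a symmetric function $d:\X^2\to[0,1]$ with $d(x,x)=0$, to which the learner and its output have oracle access. Examples come from a distribution $\D$ on $\X\times\{\pm1\}$. A predictor $h$ assigns the label $1$ with probability $h(x)$. Writing $\ip{f}{g}=\E_x[f(x)g(x)]$ and $p^*(x)=\E[y\mid x]$, its error (the absolute loss) is
\[
\err(h)=\Pr[y=1]-\ip{p^*}{h}.
\]
The fairness loss $\cL_\gamma$ is defined in Equation \eqref{eq:loss}. We write $r_+=\max(r,0)$.

A class $\cH$ is {\em efficiently learnable} if some algorithm, given examples from any distribution, runs in time $\poly(n,1/\tau,\log(1/\delta))$ and with probability $1-\delta$ outputs a predictor of error at most $\inf_{h\in\cH}\err(h)+\tau$. Throughout, output predictors may lie outside $\cH$, but they must be computable in polynomial time.

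\begin{definition}[$(c,\gamma,\epsilon)$-learner]\label{def:learner}
Fix $c\in(0,1]$ and rational $\gamma,\epsilon\geq0$. A $(c,\gamma,\epsilon)$-learner for $\cH$ is given a metric $d$, parameters $\alpha,\tau,\delta\in(0,1)$ and examples from any $\D$. It runs in time $\poly(n,1/\tau,\log(1/\delta))$, and with probability $1-\delta$ outputs a predictor $g$ such that
\[
\cL_{\gamma+\tau}(g)\leq\alpha+\tau
\quad\text{and}\quad
\err(g)\leq\inf\{\err(h):h\in\cH,\ \cL_0(h)\leq c\alpha\}+\epsilon+\tau .
\]
We let $c^*(\gamma,\epsilon)$ be the supremum of the values $c$ for which every efficiently learnable class has such a learner, or $0$ if there are none. Restricting $d$ to triangular metrics defines $c^*_\triangle(\gamma,\epsilon)$.
\end{definition}

The tolerance $\tau$ replaces the three error parameters of \cite{RY18}. Our algorithms can also compete with predictors that have slack $\gamma'<\gamma$: run them with slack $\gamma-\gamma'$ on the metric that equals $\min(1,d+\gamma')$ off the diagonal.

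We will also use a version of the problem with no sampling and no hypothesis class. Let $A_q=\{0,1/q,\dots,1\}$.

\begin{definition}[$(c,\gamma,\epsilon)$-solver]
A solver is given a finite set $S$, a distribution $\mu$ and a metric $d$ on $S$, a function $p:S\to[-1,1]$, a budget $\alpha>0$ and an integer $q$. In time polynomial in $q$ and the input length, it outputs a random $g:S\to[0,1]$ such that, with respect to $\mu$:
\begin{enumerate}
\item $\E[\cL_\gamma(g)]\leq\alpha$.
\item $\ip{p}{g}\geq\ip{p}{h}-\epsilon$ always holds, for every $h:S\to A_q$ with $\cL_0(h)\leq c\alpha$.
\end{enumerate}
\end{definition}

We describe the algorithms in exact arithmetic. An additive error of $1/q$ in both guarantees only changes the constants in Section \ref{sec:gen}, and this allows for finite precision.

\section{Generalization}\label{sec:gen}

\begin{theorem}[From solvers to learners]\label{thm:transfer}
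If a $(c,\gamma,\epsilon)$-solver exists, then every efficiently learnable class has a $(c,\gamma,\epsilon)$-learner. The same holds when both are restricted to triangular metrics.
\end{theorem}

We first treat the case of a known objective.

\begin{lemma}\label{lem:known}
Suppose that a $(c,\gamma,\epsilon)$-solver exists, and let $\tau=1/q$. Let $p:\X\to[-1,1]$ be given as an oracle, and let $h$ be a fixed, unknown predictor with $\cL_0(h)\leq c\alpha$. From unlabeled examples we can find, in time $\poly(n,q,\log(1/\delta))$ and with probability $1-\delta$, a predictor $g$ such that
\[
\cL_{\gamma+2\tau}(g)\leq\alpha+O(\tau/c)\quad\text{and}\quad\ip{p}{g}\geq\ip{p}{h}-\epsilon-O(\tau).
\]
Computing $g(x)$ requires the value of $p$ only at $x$.
\end{lemma}

\begin{proofof}{Lemma \ref{lem:known}}
Draw $m$ examples, where $m$ is a sufficiently large polynomial in $q$ and $\log(1/\delta)$. Let $S$ be the set of individuals drawn and $\widehat\mu$ their empirical distribution. Hats denote quantities computed under $\widehat\mu$. Each probabilistic assertion below can be made to fail with probability at most $\delta/10$.

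\medskip\noindent{\em Solving the sample.} Let $d'=\min(1,d+\tau)$ off the diagonal. This metric is triangular if $d$ is. Let $h_0$ be $h$ rounded down to $A_q$. If $|h_0(x)-h_0(z)|>d'(x,z)$, then $|h(x)-h(z)|>d(x,z)$. By McDiarmid's inequality, such pairs have empirical mass at most $c\alpha+\tau$, and $\widehat\E[ph_0]\geq\ip{p}{h}-2\tau$.

Run the solver $O(q\log(1/\delta))$ times on $(S,\widehat\mu,d')$ with budget $\alpha+\tau/c$. Keep the output with the smallest fairness loss, and round it down to $g_0:S\to A_q$. By Markov's inequality we have, with respect to $d$,
\begin{equation}\label{eq:sample}
\widehat\cL_{\gamma+2\tau}(g_0)\leq\alpha+2\tau/c,\qquad\widehat\E[pg_0]\geq\ip{p}{h}-\epsilon-3\tau .
\end{equation}

\medskip\noindent{\em Compression.} A {\em randomized predictor} $\rho$ assigns to each $x\in\X$ a distribution $\rho_x$ on $A_q$. A {\em test} is one of the functions
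\[
\phi_0(x,a)=-p(x)a,\qquad
\phi_{z,b}(x,a)=\mathbf 1\big[|a-b|>d(x,z)+\gamma+2\tau\big]\quad(z\in S,\ b\in A_q).
\]
Write $\widehat\phi(\rho)=\E_{x\sim\widehat\mu,\,a\sim\rho_x}[\phi(x,a)]$. Let $\theta=\tau^2/100$, and call $x$ {\em heavy} if $\widehat\mu(x)\geq\theta$. Given a list of tests $\phi^1,\dots,\phi^T$, let $\rho_x$ be the point mass at $g_0(x)$ if $x$ is heavy. For every other $x\in\X$, let
\[
\rho_x(a)\propto\exp\Big(-\tau\sum_{j\leq T}\phi^j(x,a)\Big).
\]
Start from the empty list. While some test has $\widehat\phi(\rho)>\widehat\phi(g_0)+\tau$, append it.

The potential $\widehat\E[-\ln\rho_x(g_0(x))]$ is non-negative, and initially at most $\ln(q+1)$. By Hoeffding's lemma, appending $\phi$ changes the term of a non-heavy $x$ by
\[
\tau\phi(x,g_0(x))+\ln\E_{a\sim\rho_x}\big[e^{-\tau\phi(x,a)}\big]
\leq\tau\big(\phi(x,g_0(x))-\E_{a\sim\rho_x}[\phi(x,a)]\big)+\tau^2/8 .
\]
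The same bound holds trivially for heavy $x$. The potential therefore drops by at least $\tau^2/2$ in each step, and the process stops with $T\leq2\ln(q+1)/\tau^2$.

Let $Q(\rho,\rho')$ be the probability that $|a-b|>d(x,z)+\gamma+2\tau$, where $x,z$ are independent individuals and $a\sim\rho_x$, $b\sim\rho'_z$ are drawn independently. The form $\widehat Q$ is symmetric, and $\widehat Q(\cdot,\rho')$ is an average of tests. Hence the final $\rho$ satisfies
\begin{equation}\label{eq:compress}
\widehat Q(\rho,\rho)\leq\widehat Q(g_0,\rho)+\tau\leq\widehat Q(g_0,g_0)+2\tau=\widehat\cL_{\gamma+2\tau}(g_0)+2\tau,
\qquad
\widehat\E[p(x)a]\geq\widehat\E[pg_0]-\tau .
\end{equation}

\medskip\noindent{\em Uniform convergence.} The predictor $\rho$ is described by its tests and by its heavy points with their values. The description has at most $k=2\ln(q+1)/\tau^2+1/\theta$ entries, a bound that does not depend on $m$. Naming points by their positions in the sample, there are $(mq)^{O(k)}$ possible descriptions.

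Fix a description and condition on the examples that it names. This fixes $\rho$, and the other examples remain independent. By McDiarmid's inequality, $\widehat Q(\rho,\rho)$ and $\widehat\E[p(x)a]$ are within $\tau+O(k/m)$ of their values under $\D$, except with probability $O(e^{-m\tau^2/2})$. A union bound gives this for all descriptions at once. By Chernoff's bound, we may also assume that every individual of true mass at least $2\theta$ is heavy.

\medskip\noindent{\em Removing the randomness.} Choose a $4$-wise independent hash function on $\X$, and use its value at $x$ to draw $g(x)\sim\rho_x$. Then $\E[\cL_{\gamma+2\tau}(g)]\leq Q(\rho,\rho)$, because pairs with $x=z$ cost nothing, and $\E[\ip{p}{g}]=\E[p(x)a]$. The violation indicators of two pairs are independent unless the pairs share a non-heavy individual. For two random pairs this has probability at most $8\theta$. So $\cL_{\gamma+2\tau}(g)$ has variance at most $8\theta$, and similarly so does $\ip{p}{g}$.

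By Chebyshev's inequality, both are within $\tau$ of their means with probability at least $0.8$. Try $O(\log(1/\delta))$ hash functions, and use fresh examples to select one whose two values are worse than $\widehat Q(\rho,\rho)$ and $\widehat\E[p(x)a]$ by at most $O(\tau)$. The lemma follows from \eqref{eq:sample} and \eqref{eq:compress}.
\end{proofof}

\begin{proofof}{Theorem \ref{thm:transfer}}
Fix $h\in\cH$ with $\cL_0(h)\leq c\alpha$ whose error is within $\tau$ of the infimum. (If there is none, only fairness is required, and Lemma \ref{lem:known} applies with a constant $h$.) We maintain a function $p:\X\to[-1,1]$, initially zero, and repeat the following steps with fresh examples.
\begin{enumerate}
\item Use Lemma \ref{lem:known} to obtain a fair predictor $g$ for the objective $p$.
\item Replace the label of each example $(x,y)$ by a random sign with mean $(y-p(x))/2$, and run the unconstrained learner for $\cH$. This gives a predictor $f$ with $\ip{p^*-p}{f}\geq\ip{p^*-p}{h}-\tau$.
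\item Estimate $\ip{p^*-p}{f-g}$ to within $\tau$. If the estimate is at most $2\tau$, output $g$. Otherwise replace $p$ by $p+\tau(f-g)$, clipped to $[-1,1]$.
\end{enumerate}
An update occurs only if $\ip{p^*-p}{f-g}>\tau$, and then $\E[(p^*-p)^2]$ drops by at least $2\tau^2-\tau^2$. So there are at most $1/\tau^2$ updates. We can compute $p(x)$ in polynomial time by replaying them at the single point $x$. When the algorithm stops,
\[
\err(g)-\err(h)=\ip{p}{h-g}+\ip{p^*-p}{h-f}+\ip{p^*-p}{f-g}\leq\epsilon+O(\tau).
\]
Rescaling $\tau$ and $\delta$ completes the proof.
\end{proofof}

\section{Efficient Algorithms}\label{sec:alg}

In this section we construct three solvers. By Theorem \ref{thm:transfer}, they give all the algorithmic claims in Theorems \ref{thm:main} and \ref{thm:triangle}.

\subsection{The $\ell_1$ Relaxation and Triangular Metrics}

The relaxation of \cite{RY18}, taken over all functions $f:S\to[0,1]$, is the linear program
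\begin{equation}\label{eq:lp}
\text{maximize }\ip{p}{f}\quad\text{subject to}\quad\E_{x,z}\big(|f(x)-f(z)|-d(x,z)\big)_+\leq c\alpha .
\end{equation}
Every $h$ with $\cL_0(h)\leq c\alpha$ is feasible. For $c=\gamma>0$, Markov's inequality gives $\cL_\gamma(f)\leq\alpha$, so this is a $(\gamma,\gamma,0)$-solver for all metrics.

\begin{theorem}\label{thm:tri-solver}
For triangular metrics there is a $(\gamma+\epsilon,\gamma,\epsilon)$-solver.
\end{theorem}

\begin{proofof}{Theorem \ref{thm:tri-solver}}
Let $f$ solve \eqref{eq:lp} with $c=\gamma+\epsilon$, and let $N_x(r)=\mu\{z:f(x)-f(z)-d(x,z)>r\}$. By symmetry,
\[
\cL_\gamma(f)=2\E_x[N_x(\gamma)],\qquad\E_x\int_0^\infty N_x(r)\,dr\leq(\gamma+\epsilon)\alpha/2 .
\]
If $\cL_\gamma(f)\leq\alpha$, output $f$. Otherwise choose $\theta$ so that $\E_x[\min(\theta,N_x(\gamma))]=\alpha/2$, and note that $\theta\geq\alpha/2$. Define the following quantile version of McShane's Lipschitz envelope:
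\[
U(x)=\max\big\{a\in[0,1]:\ \mu\{z:f(z)+d(x,z)+\gamma<a\}\leq\theta\big\}.
\]
Output $g=\min(f,U)$.

By the triangle inequality, replacing $x$ by $x'$ changes every $d(x,z)$ by at most $d(x,x')$. Thus $|U(x)-U(x')|\leq d(x,x')$. Suppose now that $g(x)-g(z)>d(x,z)+\gamma$. Since $g(x)\leq U(x)$, we cannot have $g(z)=U(z)$. So $g(z)=f(z)$, and
\[
f(z)+d(x,z)+\gamma<\min(f(x),U(x)).
\]
For a fixed $x$, such $z$ have mass at most $\min(N_x(\gamma),\theta)$. Hence $\cL_\gamma(g)\leq\alpha$.

For accuracy, suppose $\gamma\leq r<\gamma+f(x)-g(x)$. Then $a=f(x)+\gamma-r$ lies in $(U(x),1]$, and so $N_x(r)>\theta$. For $r\leq\gamma$ we have $N_x(r)\geq N_x(\gamma)$. Integrating,
\[
(\gamma+\epsilon)\frac\alpha2\geq\gamma\,\E_x[N_x(\gamma)]+\theta\,\E[f-g]\geq\frac\alpha2\big(\gamma+\E[f-g]\big).
\]
Therefore $\E|f-g|\leq\epsilon$, which gives $\ip{p}{g}\geq\ip{p}{f}-\epsilon$.
\end{proofof}

\subsection{General Metrics}

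\begin{theorem}\label{thm:sdp}
For every $\gamma>0$ there is a $\big(\frac{2\gamma}{1+2\gamma},\gamma,\frac\gamma2\big)$-solver for all metrics.
\end{theorem}

We use the following semidefinite program. It has a distribution $P_x$ on $A_q$ for each $x\in S$. For each pair $x,z$, it has a distribution $P_{xz}$ on $A_q^2$ with marginals $P_x$ and $P_z$, where $P_{xx}$ is supported on the diagonal. The matrix with entries $P_{xz}(a,b)$, indexed by $S\times A_q$, must be symmetric and positive semidefinite. Writing $f(x)=\E_{a\sim P_x}[a]$, the program is
\[
\text{maximize }\ip{p}{f}\quad\text{subject to}\quad\E_{x,z}\Pr_{(a,b)\sim P_{xz}}\big[|a-b|>d(x,z)\big]\leq c\alpha .
\]
Every $h:S\to A_q$ with $\cL_0(h)\leq c\alpha$ gives a feasible solution with $f=h$. Fix an optimal solution. For each ordered pair, define the random variable
\[
s_{xz}=\frac{(f(x)-f(z))-(a-b)}{\gamma},\qquad(a,b)\sim P_{xz}.
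\]
Its mean is zero. The next lemma provides the correlated noise.

\begin{lemma}\label{lem:noise}
We can sample, in polynomial time, a function $\xi:S\to[0,1]$ with the following property. For every $t\geq0$ there is a function $V_t:\R\to(-\infty,1]$ such that
\begin{enumerate}
\item $\Pr[\xi(z)-\xi(x)<t-1]\leq\E[V_t(s_{xz})]$ for all distinct $x,z\in S$.
\item $V_t(s)\leq s/2$ for all $s\geq t$.
\end{enumerate}
\end{lemma}

\begin{proofof}{Theorem \ref{thm:sdp}}
Output $g=f+\gamma(\xi-\frac12)$, clipped to $[0,1]$. Since $|g-f|\leq\gamma/2$, the accuracy guarantee holds.

Consider distinct $x,z$, ordered so that $f(x)\geq f(z)$, and let $t=(f(x)-f(z)-d(x,z))/\gamma$. Clipping does not increase differences, so $g$ can violate this pair only if $\xi(z)-\xi(x)<t-1$. This is impossible when $t\leq0$.

For $t>0$, let $B$ be the event that $|a-b|>d(x,z)$ under $P_{xz}$. Outside $B$ we have $s_{xz}\geq t$, and $s_{xz}\geq-1/\gamma$ always holds. So, pointwise,
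\[
V_t(s_{xz})\leq\frac{s_{xz}}2+\Big(1+\frac1{2\gamma}\Big)\mathbf 1_B .
\]
Since $\E[s_{xz}]=0$, the pair is violated with probability at most $(1+\frac1{2\gamma})\Pr[B]=\Pr[B]/c$. Averaging over pairs gives $\E[\cL_\gamma(g)]\leq\alpha$.
\end{proofof}

\begin{proofof}{Lemma \ref{lem:noise}}
Choose real vectors $\mathbf v_{x,a}$ with $\mathbf v_{x,a}\cdot\mathbf v_{z,b}=P_{xz}(a,b)$. For a frequency $k$, let
\[
\mathbf w^k_x=\sum_{a\in A_q}e^{ik(f(x)-a)/\gamma}\,\mathbf v_{x,a}.
\]
These are complex unit vectors, and the Hermitian product of $\mathbf w^k_x$ and $\mathbf w^k_z$ is $\E[e^{iks_{xz}}]$. View them as real vectors of twice the dimension. Choose a random hyperplane through the origin, and let $\sign(\mathbf w)\in\{\pm1\}$ be the side on which $\mathbf w$ lies. Unit vectors with real inner product $r$ are separated with probability $\arccos(r)/\pi$. With $\lambda=0.878$, the inequality of \cite{GW95}, applied to $r$ and to $-r$, states that
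\begin{equation}\label{eq:gw}
\lambda\,\frac{1-r}2\leq\frac{\arccos r}\pi\leq1-\lambda\,\frac{1+r}2 .
\end{equation}

We choose one scheme for the whole population: Scheme I with probability $0.6$, and Scheme II with probability $0.4$. Fix distinct $x,z$, and write $s=s_{xz}$ and $Y=\xi(z)-\xi(x)$.

\medskip\noindent{\em Scheme I.} Let $k=2\pi/3$. Given the hyperplane, choose each $\xi(x)$ independently and uniformly from the set $\{\xi\in[0,1):\sign(e^{2\pi i\xi}\mathbf w^k_x)=1\}$, which has measure $1/2$.

The joint density of $(\xi(x),\xi(z))$ at $(\xi,\xi')$ is four times the probability that both rotated vectors have sign $1$. This equals $2(1-\arccos(r)/\pi)$, where $r=\E[\cos(2\pi(\xi'-\xi)-2\pi s/3)]$. By \eqref{eq:gw}, the density lies between $\lambda(1+r)$ and $2-\lambda+\lambda r$. It depends only on $\xi'-\xi$, so the density of $Y$ at $y$ is obtained by multiplying by $1-|y|$. Define, for $u\in[0,1]$,
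\[
I^-(u,s)=\int_0^uv\Big(2-\lambda+\lambda\cos\big(2\pi v-\tfrac{2\pi s}3\big)\Big)dv,
\qquad
I^+(u,s)=\lambda\int_0^uv\Big(1+\cos\big(2\pi v+\tfrac{2\pi s}3\big)\Big)dv .
\]
Substituting $y=v-1$ and $y=1-v$ gives
\[
\Pr[Y<u-1]\leq\E[I^-(u,s)],\qquad\Pr[Y\geq1-u]\geq\E[I^+(u,s)].
\]
Both functions are non-negative and non-decreasing in $u$. Since $\int_0^1v\cos(2\pi v+\omega)\,dv=\frac{\sin\omega}{2\pi}$, we also have $I^-(1,s)+I^+(1,s)=1$.

\medskip\noindent{\em Scheme II.} Let $k=3\pi/4$. If $\sign(\mathbf w^k_x)=1$, set $\xi(x)=1$. Otherwise choose $\xi(x)$ independently and uniformly from $[0,1/6]$.

Let $\beta$ be the probability that $x$ and $z$ get different signs, and let $\psi(s)=\sin^2(3\pi s/8)$. By \eqref{eq:gw}, $\lambda\E[\psi(s)]\leq\beta\leq1-\lambda+\lambda\E[\psi(s)]$. Define
\[
\Gamma(u,\beta)=\frac\beta2\min(1,6u)+\frac{1-\beta}4(6u-5)_+^2 .
\]
Considering the four sign patterns shows that $\Pr[Y<u-1]=\Gamma(u,\beta)$ for $u\in[0,1]$, and $\Pr[Y\geq1-u]=\Gamma(u,\beta)$ for $u\in[0,1)$. On $[0,1]^2$, the function $\Gamma$ is affine in $\beta$, is non-decreasing in both arguments, and lies in $[0,1/2]$.

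\medskip\noindent{\em The mixture.} These bounds show that Property 1 holds, with $V_t\leq1$, for
\[
V_t(s)=\begin{cases}
0.6\,I^-(t,s)+0.4\,\Gamma\big(t,1-\lambda+\lambda\psi(s)\big)&0\leq t\leq1,\\[2pt]
1-0.6\,I^+(2-t,s)-0.4\,\Gamma\big(2-t,\lambda\psi(s)\big)&1<t<2,\\[2pt]
1&t\geq2 .
\end{cases}
\]
It remains to prove Property 2. From here on, $s\geq t$ is a real number. The case $s\geq2$ is immediate.

\medskip\noindent{\em The case $s\leq1$.} By monotonicity it suffices to treat $t=s$. Integration gives
\[
I^-(s,s)=s\,\chi(s)+\frac\lambda{4\pi^2}\Big(\cos\frac{4\pi s}3-\cos\frac{2\pi s}3\Big),
\qquad
\chi(s)=\Big(1-\frac\lambda2\Big)s+\frac\lambda{2\pi}\sin\frac{4\pi s}3 .
\]
The difference of cosines is non-positive. For $s\leq3/4$, the bound $\sin\omega\leq\pi-\omega$ gives $\chi(s)\leq\frac\lambda2+(1-\frac{7\lambda}6)s\leq0.44$. On $[3/4,1]$ the function $\chi$ is convex, and $\chi(1)<0.45$. Hence $I^-(s,s)\leq0.45s$.

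Next let $\bar\beta=1-\lambda+\lambda\psi(s)$. From $\sin\omega\leq\omega$ and from \eqref{eq:gw} we get $\bar\beta\leq0.122+\min(1.22s^2,\,0.75s)$. Therefore
\[
\Gamma(s,\bar\beta)\leq\begin{cases}
3s\bar\beta\leq0.47s&0\leq s\leq1/6,\\
\bar\beta/2\leq0.061+0.61s^2&1/6\leq s\leq1/2,\\
\bar\beta/2\leq0.061+0.375s&1/2\leq s\leq5/6,\\
(1+\bar\beta)/4\leq0.2805+0.1875s&5/6\leq s\leq1 .
\end{cases}
\]
Each final bound is convex, and is at most $0.55s$ at both ends of its interval. Thus $V_s(s)\leq(0.6\cdot0.45+0.4\cdot0.55)s=0.49s$.

\medskip\noindent{\em The case $1\leq s\leq2$.} Let $u=2-s$. For every $t\leq s$ we have
\begin{equation}\label{eq:goal}
1-V_t(s)\geq0.6\,I^+(u,s)+0.4\,\Gamma\big(u,\lambda\psi(s)\big).
\end{equation}
For $t>1$ this is monotonicity. For $t\leq1$ it follows from $1-I^-(t,s)\geq I^+(1,s)$ and $\Gamma\leq1/2$. We must show that the right side of \eqref{eq:goal} is at least $u/2$.

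On $[1,2]$ the function $\psi$ is concave and at least $1/2$. For $u\leq1/6$, the second term alone is $1.2\lambda\psi(s)u\geq0.52u$, which suffices.

Now let $u\geq1/6$. Put $\omega_0=\frac{2\pi}3(2-u)$ and $\omega_1=\frac{4\pi}3(1+u)$. Then $I^+(u,2-u)=\lambda J(u)$, where
\[
J(u)=\frac{u^2}2+\frac{u\sin\omega_1}{2\pi}+\frac{\cos\omega_1-\cos\omega_0}{4\pi^2}.
\]
For $u\geq11/12$ we have $1-\lambda\psi(s)\geq1-\lambda\psi(13/12)\geq0.195$ and $(6u-5)^2\geq12u-11$. It therefore suffices to prove that
\[
F(u)=\lambda\big(0.6\,J(u)+0.2\,\psi(2-u)\big)+0.0195\,(12u-11)_+-\frac u2
\]
is non-negative on $[1/6,1]$. Direct evaluation gives the following lower bounds.
\[
\begin{array}{c|ccccccc}
u&1/6&1/3&1/2&2/3&5/6&11/12&1\\\hline
J(u)&0.0115&0.0646&0.1756&0.3336&0.5016&0.5756&0.6378\\
\psi(2-u)&0.6913&0.8535&0.9619&1&0.9619&0.9157&0.8535\\
F(u)&0.044&0.017&0.011&0.018&0.016&0.0056&0.0053
\end{array}
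\]
To control $F$ between these points, we compute
\[
J''(u)=1+\frac89\cos\omega_1+\frac19\cos\omega_0-\frac{8\pi}9\,u\sin\omega_1 .
\]
Here $\cos\omega_0<0$. For $u\geq1/2$ we have $\sin\omega_1\geq0$, and for $u\leq1/2$ we have $-u\sin\omega_1\leq\frac{4\pi}3u(\frac12-u)\leq\frac\pi{12}$. So $J''\leq1+\frac89+\frac{2\pi^2}{27}<2.63$. As $\psi$ is concave, $F''\leq1.4$ between consecutive points of the table. These points are at most $1/6$ apart, so $F$ lies at most $1.4/(8\cdot36)<0.005$ below its linear interpolation. Hence $F>0$, as required.
\end{proofof}

\section{Intractability of Better Benchmarks}\label{sec:hard}

Let $\cH_{\mathit{all}}$ be the class of all predictors on the $n$ standard basis vectors of $\{0,1\}^n$. It is efficiently learnable by taking the majority label at each point.

\begin{theorem}\label{thm:hard}
Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$.
\begin{enumerate}
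\item Let $D>0$ be rational and let $K\geq1$ be an integer, with $KD<1$ and $K(D-2\gamma)>\gamma+2\epsilon$. If $\cH_{\mathit{all}}$ has a $(c,\gamma,\epsilon)$-learner, then
\[
c\leq\frac D{1-KD}\Big(1-\frac{\gamma+2\epsilon}{K(D-2\gamma)}\Big)^{-1}.
\]
\item Suppose that $D=2(\gamma+2\epsilon)$ lies in $(0,2/3)$. If $\cH_{\mathit{all}}$ has a $(c,\gamma,\epsilon)$-learner for triangular metrics, then $c\leq2D/(\frac23-D)$.
\end{enumerate}
\end{theorem}

Part 2 is the upper bound in Theorem \ref{thm:triangle}. Before proving the theorem, we check that Part 1 gives the upper bounds in Theorem \ref{thm:main}.

For $\gamma>0$ and small $\gamma+\epsilon$, take a rational $r$ between $(\gamma+\epsilon)^{1/3}$ and twice that value. Let $D=(2+r)\gamma$ and $K=\lceil r/D\rceil$. Then $KD=O(r)$, $K(D-2\gamma)\geq r^2/3$ and $\gamma+2\epsilon\leq2r^3$. So $c\leq(2+O(r))\gamma$.

For a fixed $\epsilon<1/2$, let $D=(\frac12+\epsilon)/K$ and $r=(1-2\epsilon)/12$. If $0<\gamma\leq r$, take $K=\lfloor r/\gamma\rfloor$. Then $K(D-2\gamma)\geq2\epsilon+4r$ and $\gamma+2\epsilon\leq2\epsilon+r$, so $c=O_\epsilon(\gamma)$. If $\gamma>r$ this bound is trivial. If $\gamma=0$, let $K\to\infty$.

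\subsection{Preliminaries}

A {\em unique game} is a bipartite graph $(U,V,E)$ with a permutation $\pi_e$ of $[R]$ on each edge. Its value is the maximum, over labelings $\sigma:U\cup V\to[R]$, of the fraction of edges $e=(u,v)$ with $\sigma(v)=\pi_e(\sigma(u))$.

\begin{theorem}[Unique Games Theorem {\cite[Theorem 1.1]{OAI26}}]\label{thm:ug}
For every $\zeta\in(0,1/2)$ there is an $R$ such that it is NP-hard to distinguish unique games over $[R]$ of value at least $1-\zeta$ from those of value at most $\zeta$.
\end{theorem}

Let $\Sigma=\{0,\dots,q-1\}$, with the uniform distribution. For $f:\Sigma^R\to[0,1]$, let $\mathrm{Inf}^{\leq k}_l(f)$ be the sum of the squared Fourier coefficients of degree at most $k$ that involve coordinate $l$. These low-degree influences sum to at most $k$. We use the following direct consequence of a theorem of Dinur, Mossel and Regev.

\begin{theorem}[{\cite[Theorem 3.1]{DMR09}}]\label{thm:dmr}
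Let $T$ be a symmetric, irreducible and aperiodic Markov chain on $\Sigma$, and let $\eta>0$. There are $\kappa,\nu>0$ and an integer $k_0$ such that the following holds for every $R$. Let $A,B\subseteq\Sigma^R$ have measure at least $\eta$, and suppose that $\min(\mathrm{Inf}^{\leq k_0}_l(\mathbf 1_A),\mathrm{Inf}^{\leq k_0}_l(\mathbf 1_B))<\nu$ for every $l$. Then $\Pr[x\in B,\ y\in A]\geq\kappa$, where $x$ is uniform and $y\sim T^{\otimes R}(x)$.
\end{theorem}

Our reductions produce weighted constraints, whereas the fairness loss weighs pairs by a product distribution. The next lemma converts one to the other. A {\em constraint} on a finite set $W$ consists of distinct $w,w'\in W$, a length $\ell\in[0,1]$ and a weight $\omega>0$. For $h:W\to[0,1]$, let $\cost_\gamma(h)$ be the total weight of the constraints with $|h(w)-h(w')|>\ell+\gamma$.

\begin{lemma}\label{lem:realize}
Let $\mu$ be a distribution on $W$ with smallest mass $\mu_0>0$. Consider $N$ constraints of total weight $\Omega\geq1$, and let $\Lambda=\mu_0^2/\Omega$ and $\eta>0$. For some $M=\poly(N,1/\Lambda,1/\eta)$, we can efficiently sample a metric on $W\times[M]$ such that, with probability $0.99$, for all $g:W\times[M]\to[0,1]$ and all $\gamma\geq0$,
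\[
\big|\cL_\gamma(g)/\Lambda-\E[\cost_\gamma(\tilde g)]\big|\leq\eta .
\]
Here $(w,i)$ has mass $\mu(w)/M$, and $\tilde g(w)=g(w,i_w)$ for independent uniform $i_w\in[M]$. The distance between distinct individuals $(w,i)$ and $(w',i')$ is either $1$ or the length of a constraint on $w,w'$.
\end{lemma}

\begin{proofof}{Lemma \ref{lem:realize}}
Independently assign to each pair $\{(w,i),(w',i')\}$ at most one constraint on $w,w'$, choosing a constraint of weight $\omega$ with probability $\Lambda\omega/(2\mu(w)\mu(w'))$. These probabilities sum to less than $1$. The distance of the pair is the length of its constraint, or $1$ if it has none.

Fix a constraint. The set of pairs $(i,i')$ on which $g$ would violate it is a disjoint union of two sets of the form $\{(i,i'):a_i>b_{i'}\}$, for real vectors $a,b$. There are at most $(2M)^{2M}$ such sets, since only the ranks of the $2M$ numbers matter. Let $\eta'=\eta\Lambda/(4N)$. By Hoeffding's inequality, the number of pairs in one such set that receive the constraint is within $\eta'M^2$ of its mean, except with probability $2\exp(-2\eta'^2M^2)$. For a large polynomial $M$, this holds for all sets and constraints at once. Each violated pair adds $2\mu(w)\mu(w')/M^2$ to $\cL_\gamma(g)$. Summing over the constraints gives $\Lambda\E[\cost_\gamma(\tilde g)]$, up to an error of $4N\eta'=\eta\Lambda$.
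\end{proofof}

\subsection{The Reduction}

\begin{proofof}{Theorem \ref{thm:hard}}
The two parts use the same population, with $K=0$ in Part 2. Let $j$ be a large integer and $\eta=D/j$. Let
\[
q=\lfloor(1-KD)/\eta\rfloor+1\ \text{ in Part 1},\qquad q=\lfloor(\tfrac23-D)/\eta\rfloor+1\ \text{ in Part 2}.
\]
Constants in $O(\eta)$ do not depend on $j$. Let $T$ be the walk on the path $0,1,\dots,q-1$ that moves to each neighbor with probability $1/3$ and otherwise stays put. Let $\kappa,\nu,k_0$ be given by Theorem \ref{thm:dmr}. We choose $\zeta$ last, small enough in terms of all these constants, and reduce from Theorem \ref{thm:ug}.

\medskip\noindent{\em The population.} Let $W=(U\cup V)\times\{0,\dots,K\}\times\Sigma^R$. To draw an example, choose a uniform edge $(u,v)$ and a uniform $x\in\Sigma^R$. With probability $(1-\eta)/2$ each, output $(v,K,x)$ with label $+1$ or $(u,0,x)$ with label $-1$. With the remaining probability $\eta$, output a uniform element of $W$ with a uniform label. For $e=(u,v)$ let
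\[
\gap_e(h)=\E_x[h(v,K,x)-h(u,0,x)],\qquad\gap(h)=\E_e[\gap_e(h)].
\]
Then $\err(h)=\frac12-\frac{1-\eta}2\gap(h)$.

Each edge $e$ defines two kinds of random pairs $(x,y)$ in $\Sigma^R$, in both of which $x$ and $y$ are uniform. In a {\em near pair}, each $y_{\pi_e(l)}$ is obtained from $x_l$ by an independent step of $T$. In a {\em pair with shift $\pm j$}, we have $y_{\pi_e(l)}=x_l\pm j\bmod q$ for every $l$.

We specify each family of constraints by a total weight and a distribution. The distribution always begins by choosing a uniform edge $e=(u,v)$. So $\cost=\E_e[\cost^e]$, where $\cost^e$ is the cost conditioned on $e$.

\medskip\noindent{\em Regular edges.} Fix $h:W\to[0,1]$. Let $a(v,i)$ be the largest number $a$ such that $A_{v,i}=\{y:h(v,i,y)\geq a\}$ has measure at least $\eta$. Let $b(u,k)$ be the smallest number $b$ such that $B_{u,k}=\{x:h(u,k,x)\leq b\}$ has measure at least $\eta$. Then
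\begin{equation}\label{eq:quantile}
\Pr_y[h(v,i,y)>a(v,i)]<\eta,\qquad\Pr_x[h(u,k,x)<b(u,k)]<\eta .
\end{equation}
Call an edge $(u,v)$ {\em regular} if, for all $i,k$, its near pair lies in $B_{u,k}\times A_{v,i}$ with probability at least $\kappa$.

We claim that if the game has value at most $\zeta$, then at most an $\eta$ fraction of the edges are irregular. For each vertex, list the coordinates whose low-degree influence on one of its $K+1$ sets is at least $\nu$. Each list has size at most $L=(K+1)k_0/\nu$. By Theorem \ref{thm:dmr}, on an irregular edge $\pi_e$ maps some element of the list of $u$ into the list of $v$. Choosing labels at random from the lists satisfies that edge with probability at least $1/L^2$. So the fraction of irregular edges is at most $\zeta L^2\leq\eta$.

\medskip\noindent{\em Part 1: constraints.} Let $C=1+2/(D-2\gamma)$.
\begin{itemize}
\item {\em Light constraints}, of total weight $1$. Choose a uniform $i\in\{1,\dots,K\}$ and a pair $(x,y)$ with shift $+j$. Join $(u,i,x)$ to $(v,i-1,y)$ with length $0$.
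\item {\em Heavy constraints}, of total weight $C/\kappa$ for each $0\leq k\leq i\leq K$. Choose a near pair $(x,y)$. Join $(u,k,x)$ to $(v,i,y)$ with length $(i-k)D+\eta$.
\end{itemize}

\noindent{\em Part 1: completeness.} Suppose that $\sigma$ satisfies a $1-\zeta$ fraction of the edges. Let
\[
h(w,i,x)=iD+\eta\,x_{\sigma(w)}\in[0,1].
\]
On a satisfied edge, $h$ meets every heavy constraint. It meets a light constraint unless $x_{\sigma(u)}+j\geq q$, which has probability at most $j/q\leq D/(1-KD)$. For small enough $\zeta$, the other edges contribute at most $\eta$ to the cost. Thus
\begin{equation}\label{eq:yes}
\gap(h)=G,\qquad\cost_0(h)\leq c_{\rm yes}+\eta,
\end{equation}
where $G=KD$ and $c_{\rm yes}=D/(1-KD)$.

\medskip\noindent{\em Part 1: soundness.} Suppose that the game has value at most $\zeta$, and fix any $h$. Consider a regular edge $e=(u,v)$ with $\cost^e_{\gamma+\eta}(h)<C$. Write $a_i=a(v,i)$ and $b_k=b(u,k)$. Each heavy family on $e$ is violated with probability less than $\kappa$. By regularity, its constraint is met by some pair in $B_{u,k}\times A_{v,i}$. Hence $a_i-b_k\leq(i-k)D+\gamma+2\eta$ for all $k\leq i$. With $m_i=\min_{k\leq i}(b_k-kD)$, this reads
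\begin{equation}\label{eq:heavy}
a_i\leq m_i+iD+\gamma+2\eta .
\end{equation}

Call a level $i\geq1$ {\em cheap} if $b_i\leq a_{i-1}+\gamma+\eta$, and let $N_e$ be the number of cheap levels. At any other level, \eqref{eq:quantile} shows that the light constraint is violated with probability at least $1-2\eta$. So $\cost^e_{\gamma+\eta}(h)\geq1-2\eta-N_e/K$.

Let $D_0=D-2\gamma-3\eta$, which is at least $(D-2\gamma)/2$ for large $j$. At a cheap level, \eqref{eq:heavy} gives
\[
m_i\leq b_i-iD\leq a_{i-1}+\gamma+\eta-iD\leq m_{i-1}-D_0 .
\]
The sequence $m_i$ is non-increasing and starts at $b_0$, so $m_K\leq b_0-N_eD_0$. By \eqref{eq:quantile} and \eqref{eq:heavy},
\[
\gap_e(h)\leq a_K-b_0+2\eta\leq KD-N_eD_0+\gamma+4\eta .
\]
Eliminating $N_e$, we obtain $\cost^e_{\gamma+\eta}(h)\geq\Phi(\gap_e(h))$ for the increasing affine function
\[
\Phi(r)=1-2\eta-\frac{KD+\gamma+4\eta-r}{KD_0}.
\]
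Since $\Phi\leq C$ on $[-1,1]$, this inequality also holds on edges of cost at least $C$, and it fails by at most $C$ on irregular edges. Averaging over the edges, for every $h$,
\begin{equation}\label{eq:no}
\cost_{\gamma+\eta}(h)\geq\Phi(\gap(h))-C\eta,
\qquad\text{where}\quad
\Phi\big(G-2\epsilon-O(\eta)\big)=c_{\rm no}-O(\eta)
\end{equation}
and $c_{\rm no}=1-\frac{\gamma+2\epsilon}{K(D-2\gamma)}$.

\medskip\noindent{\em Part 2.} Here $K=0$, and we take $C=1/D$. All constraints join $(u,0,x)$ to $(v,0,y)$. The light constraints have total weight $1$, use pairs with shift $-j$, and have length $\frac13$. The heavy constraints have total weight $C/\kappa$, use near pairs, and have length $\frac13+D+\eta$.

For completeness, take
\[
h(u,0,x)=\eta\,x_{\sigma(u)}\in[0,\tfrac23],\qquad h(v,0,y)=\tfrac13+D+\eta\,y_{\sigma(v)}\in[\tfrac13,1].
\]
On a satisfied edge, the only violations are light constraints with $x_{\sigma(u)}<j$. So \eqref{eq:yes} holds with $G=\frac13+D$ and $c_{\rm yes}=D/(\frac23-D)$.

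For soundness, consider again a regular edge of cost less than $C$. As before, $a_0-b_0\leq\frac13+D+\gamma+2\eta$. On a shifted pair, the difference $h(v,0,y)-h(u,0,x)$ has mean $\gap_e(h)$. It is at most $a_0-b_0$ except with probability $2\eta$, and it is at most $\frac13+\gamma+\eta$ whenever the light constraint is met. Hence
\[
\gap_e(h)\leq\tfrac13+\gamma+4\eta+D\cdot\cost^e_{\gamma+\eta}(h).
\]
The same averaging gives \eqref{eq:no} with $\Phi(r)=(r-\frac13-\gamma-4\eta)/D$ and $c_{\rm no}=(D-\gamma-2\epsilon)/D=\frac12$.

\medskip\noindent{\em The metric.} In both parts, apply Lemma \ref{lem:realize}. Give each copy $(w,i)$ the label distribution of $w$, and encode the copies as standard basis vectors. The size of the population and $1/\Lambda$ are polynomial in the size of the game.

In Part 2, also reset to $2/3$ the distance between any two distinct individuals on the same side ($U$ or $V$). Distances between the sides lie in $[1/3,1]$. Since $\frac23\leq\frac13+\frac13$ and $1\leq\frac23+\frac13$, the triangle inequality holds. The change can only increase fairness losses. It does not affect the predictor used for completeness, whose values on each side lie in an interval of length $2/3$.

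\medskip\noindent{\em Deciding the game.} In both parts, the claimed bound is $c\leq c_{\rm yes}/c_{\rm no}$. Suppose there is a learner with a larger $c$, which we may take to be rational. Run it with $\alpha=\Lambda(c_{\rm yes}+2\eta)/c$, $\tau=\Lambda\eta$ and $\delta=0.01$. Accept if its output $g$ satisfies
\[
\cL_{\gamma+\tau}(g)\leq\alpha+\tau\quad\text{and}\quad\err(g)\leq\tfrac12-\tfrac{1-\eta}2G+\epsilon+\tau .
\]
Both conditions can be checked in polynomial time.

If the game has value at least $1-\zeta$, extend the predictor in \eqref{eq:yes} to the copies. By Lemma \ref{lem:realize} it has $\cL_0\leq\Lambda(c_{\rm yes}+2\eta)=c\alpha$. So we accept with probability at least $0.98$.

If the game has value at most $\zeta$, consider any $g$ that meets the error condition. It has $\E[\gap(\tilde g)]\geq G-2\epsilon-O(\eta)$. Since $\Phi$ is affine and $\tau\leq\eta$, Equation \eqref{eq:no} and Lemma \ref{lem:realize} give
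\[
\cL_{\gamma+\tau}(g)\geq\Lambda\big(c_{\rm no}-O(\eta)\big)>\Lambda\big(c_{\rm yes}/c+O(\eta)\big)=\alpha+\tau
\]
for large $j$. So we reject with probability at least $0.99$. By Theorem \ref{thm:ug}, this implies $\mathrm{NP}\subseteq\mathrm{BPP}$.
\end{proofof}

\section{Conclusions and Future Directions}\label{sec:conc}

Our results leave three questions open.

\paragraph{Exact accuracy.} The semidefinite algorithm may lose $\gamma/2$ in accuracy, because its noise is correlated across the population and is clipped at $0$ and $1$. We do not know whether the factor $(2-o(1))\gamma$ can be attained with $\epsilon=0$.

\paragraph{The constant for triangular metrics.} Theorem \ref{thm:triangle} determines $c^*_\triangle$ only up to a constant factor. Our two algorithms exploit different structure, and combining them might give a better constant.

\paragraph{Particular classes.} The hidden predictors in our reductions are not linear functions of small Euclidean norm. The best factor for that class, among algorithms whose running time is polynomial in $1/\gamma$, remains to be determined.

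\end{document}
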